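# ON THE JUNCTION POINTS OF REGULAR EXTREMALS UNDER GENERIC BOUNDS

Claude

*Autonomous unpublished manuscript*

## PREFACE

An optimal trajectory with bounded state variables is often computed by guessing a finite sequence of interior and boundary segments and solving for the times at which they meet. This paper asks when such a sequence exists and when the resulting equations are nondegenerate.

## SUMMARY

We study control problems with $C^\infty$ data, an $n$-dimensional state, and finitely many constraints $\theta_i(t,x)\ge a_i(t)$ and $R_j(t,x,u)\ge a_j(t)$. An extremal is called regular if it is continuous and satisfies a first-order rank condition and a strengthened Clebsch condition.

The dynamics and cost are kept fixed. For generic bounds $a(t)$, every regular extremal has finitely many junction times. At all interior times, with at most $2n$ exceptions, strict complementarity holds for all constraints, or for all but one that switches nondegenerately. The number $2n$ cannot be lowered. For almost every initial state there are no exceptions along regular extremals that reach a given terminal manifold nontangentially and satisfy the transversality condition there.

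## CONTENTS

1. Introduction
2. Formulation of Problem
3. Reduced Equations
4. An Accumulation Point
5. A Junction Point
6. Conclusion

References

## 1. INTRODUCTION

Berkovitz [1], following Gamkrelidze [2], gave necessary conditions for a control problem with a constraint $\theta(t,x)\ge0$. His principal result, Theorem 2 of [1], rests on a rank condition and on the supposition that the optimal trajectory has finitely many junction points. The maximum principle of Dubovitskii and Milyutin [3], [4] does without this supposition, but it no longer resolves the trajectory into segments. Under rank and Legendre conditions the multipliers are Lipschitz continuous [6], [7], yet junction points may still accumulate. Work on shooting and sensitivity therefore assumes finiteness, together with strict complementarity and nondegeneracy at the junctions [8], [9].

Finiteness has been proved for certain analytic problems, such as geodesics around an obstacle [10] and strongly regular differential variational systems [11]. Generic nondegeneracy is known for finite-dimensional programs [12] and has been studied for a single obstacle [13], [14]. It is not a foregone conclusion in control theory, where an accumulation of switchings can survive all small perturbations [15].

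We treat smooth problems with any number of state and mixed constraints. For extremals that satisfy the rank condition and a strengthened Clebsch condition, we show that the finiteness assumed in [1] follows from a generic choice of the bounds alone. We then bound the number of degenerate times by $2n$, and remove them for almost every initial state when the terminal manifold is met nontangentially. Smoothness of class $C^\infty$, the strengthened Clebsch condition, and genericity are assumptions not made in [1].

The main difficulty is that each switch of one constraint produces jumps in the derivatives of the others. We overcome it with a monotonicity formula modeled on that of Weiss [16], which Savin and Yu [17] adapted to systems of membranes.

## 2. FORMULATION OF PROBLEM

Let $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Let $I$ be the disjoint union of finite sets $I_\theta$ and $I_R$. The functions $f,G,R_i$ of $(t,x,u)$ and $\theta_i$ of $(t,x)$ are $C^\infty$ on open domains, and $\mathcal T$ is a $C^\infty$ submanifold of $(t,x)$-space. The *bounds* $a$ range over $\mathfrak B=C^\infty(\mathbb R,\mathbb R^I)$, with the topology of locally uniform convergence of each derivative.

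**Problem I.** Minimize $\int_{t_0}^{t_1}f(t,x,u)\,dt$ subject to

$$x'=G(t,x,u),\qquad x(t_0)=x_0,\qquad (t_1,x(t_1))\in\mathcal T,$$

$$\theta_i(t,x)\ge a_i(t)\quad(i\in I_\theta),\qquad R_i(t,x,u)\ge a_i(t)\quad(i\in I_R).$$

A constraint is *active* when it holds with equality. To treat both kinds together, put

$$c_i=\theta_{it}+\theta_{ix}G,\quad \beta_i=a_i',\quad y_i=\theta_i-a_i\qquad(i\in I_\theta),$$

$$c_i=R_i,\quad\beta_i=a_i\qquad(i\in I_R),$$

and set

$$\xi=c-\beta,\qquad H=\lambda_0f+\lambda G+\pi\cdot\xi .$$

The components of $\pi$ correspond to the multipliers $\nu$ and $\mu$ of [1].

We recall the maximum principle [4], written in Gamkrelidze's variables (see [5]). Suppose that the gradients $R_{iu}$ of the active mixed constraints are independent at every point satisfying those constraints. Consider a measurable optimal control for which $(t,x,u)$ stays in a compact subset of the domain. Then there are a constant $\lambda_0\ge0$, a Lipschitz $\lambda$, and a bounded measurable $\pi$ such that, almost everywhere,

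$$(2.1)\qquad x'=G,\qquad\lambda'=-H_x,\qquad H_u=0;$$

$$(2.2)\qquad y_i\ge0,\quad y_i'=\xi_i,\quad \pi_i\text{ is nondecreasing},\quad y_i\,d\pi_i=0\qquad(i\in I_\theta);$$

$$(2.3)\qquad \xi_i\ge0,\quad\pi_i\le0,\quad\xi_i\pi_i=0\qquad(i\in I_R).$$

The left limits at $t_1$ satisfy

$$(2.4)\qquad (-H,\lambda)\text{ is normal to }\mathcal T,\qquad \pi_iy_i=0\quad(i\in I_\theta).$$

The principle also contains the Weierstrass and nontriviality conditions, which we shall not use.

A *regular extremal* is a solution of (2.1)–(2.3) on a compact interval $[t_0,t_1]$, with $u$ and $\pi$ continuous, that satisfies the following conditions at every $t$.

**(R1)** The vectors $c_{iu}$ of the active constraints are linearly independent.

**(R2)** $H_{uu}$ is positive definite on $\{w: c_{iu}w=0\text{ for }i\in I^-(t)\}$, where $I^-(t)=\{i\in I_R:\pi_i(t)<0\}$.

Condition (R1) is the rank condition of [1], imposed along the extremal only. A *junction time* is a time in $(t_0,t_1)$ near which the set of active constraints is not constant.

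Three operations preserve regular extremals:

- multiplication of $(\lambda_0,\lambda,\pi)$ by a positive constant;
- replacement of $(\lambda,\pi_i)$ by $(\lambda-\kappa\theta_{ix},\pi_i+\kappa)$, for $i\in I_\theta$ and constant $\kappa$;
- passage to the problem with time reversed, in which $G$, $\lambda$, and the $\xi_i,\pi_i$ with $i\in I_\theta$ change sign.

Let $\mathcal P_j\subset\mathfrak B$ consist of the polynomial maps of degree at most $j$. A closed set in $\mathfrak B$ is *thin* if, for some $j$, it meets every translate of $\mathcal P_j$ in a Lebesgue null set. A set is *negligible* if countably many thin sets cover it. "Generic" will mean "outside a negligible set."

A negligible set is of first category. By Fubini's theorem it is also avoided with probability one by $a(t)+\sum_j X_jt^j/j!$. Here $a$ and $\varepsilon>0$ are arbitrary, and the $X_j$ are independent and uniform in $[-\varepsilon,\varepsilon]^I$.

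## 3. REDUCED EQUATIONS

Fix $E\subset I$ and put $z=(t,x,\lambda_0,\lambda,(\pi_i)_{i\notin E})$. Regard

$$(3.1)\qquad H_u=0,\qquad c_E=\beta_E$$

as equations for $(u,\pi_E)$, with $z$ and $\beta_E$ as independent variables. Near a solution with nonsingular Jacobian, the solutions form the graph of a smooth function of $(z,\beta_E)$. We call such a graph an *$E$-chart*, and fix countably many that cover all nonsingular solutions. Since $H_u$ does not involve $\beta$, the charts do not depend on $a$.

In a chart, the equations (2.1) together with $t'=1$, $\lambda_0'=0$ and $\pi_i'=0$ for $i\notin E$ become a smooth system

$$(3.2)\qquad z'=X(z,\beta_E(t)).$$

Now take a time $t$ on a regular extremal, and let $E$ be a set of active constraints containing $I^-(t)$. A variation of (3.1) with $(t,x,\lambda_0,\lambda)$ fixed satisfies

$$H_{uu}\delta u+\sum_i\delta\pi_i\,c_{iu}^T=0,\qquad c_{iu}\delta u=\delta\beta_i\quad(i\in E).$$

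Suppose that $\delta\pi_i=0$ for inactive $i$ and $\delta\beta_i=0$ for $i\in I^-(t)$. Then $\delta u$ lies in the subspace in (R2), and by (R1) it vanishes only if $\delta\pi$ does. For two such variations,

$$\sum_i\delta\pi_i\,(c_{iu}\,\delta\tilde u)=-\delta\tilde u^TH_{uu}\delta u .$$

Applying this identity first with $z,\beta_E$ fixed, then with only $\beta_J$ varied, and then with only $\pi_J$ varied, we obtain three facts.

**(a)** The Jacobian of (3.1) is nonsingular, so the point lies in an $E$-chart.

**(b)** If $J\subset E\setminus I^-(t)$, then $\partial\pi_J/\partial\beta_J$ is negative definite.

**(c)** If $J$ consists of active constraints outside $E$, then $-\partial c_J/\partial\pi_J$ is symmetric and positive definite.

We call $E$ a *mode* on an interval if the constraints in $E$ are active throughout and the other $\pi_i$ are constant, the constant being zero for $i\in I_R$. By (a), a regular extremal then solves (3.2) in charts and is $C^\infty$ up to the ends of the interval.

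We need a form of the parametric transversality theorem. Let $\Phi(\omega,a)$ be a map into $\mathbb R^l$, defined on an open subset of $\mathbb R^d\times\mathfrak B$. Call it *smooth* if two conditions hold. First, for $p$ in any finite-dimensional subspace, $\Phi(\omega,a+p)$ is $C^\infty$ in $(\omega,p)$, and it and its derivatives are continuous in $(\omega,p,a)$. Second, its derivative in a direction $\delta a$ is continuous in $\delta a$. Maps obtained by solving (3.2) and evaluating smooth functions of the solution and of finitely many derivatives of $a$ have these properties.

**Lemma.** *Let $\Phi$ be smooth. Let $Z_a$ be the set of $\omega$ at which $\Phi(\omega,a)=0$ and the derivative of $\Phi$ in $(\omega,a)$ is onto. For generic $a$, the derivative $\Phi_\omega$ is onto at every point of $Z_a$. Thus $Z_a$ is a manifold of dimension $d-l$, and is empty if $d<l$.*

*Proof.* Let $\omega\in Z_a$. Since polynomials are dense, the derivative along $\mathbb R^d\times\mathcal P_j$ is onto for some $j$. It remains so on a closed neighborhood $V_1\times V_2$ of $(\omega,a)$ with $V_1$ compact.

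The set of $\tilde a\in V_2$ for which $\Phi(\cdot,\tilde a)$ has a zero in $V_1$ with $\Phi_\omega$ not onto is closed. In a translate of $\mathcal P_j$, its points are critical values of the projection from the manifold of regular zeros onto that translate. By Sard's theorem the set is thin. Countably many neighborhoods suffice, because $\mathbb R^d\times\mathfrak B$ is separable and metrizable. ∎

We say that $a$ is of *finite type* if, for every $E$-chart and every $i\notin E$, the derivatives $\xi_i',\xi_i'',\dots$ never all vanish at one time along a solution of (3.2).

Generic bounds are of finite type. Indeed, take $\omega=z\in\mathbb R^d$ and $\Phi=(\xi_i',\dots,\xi_i^{(d+1)})$, computed at $z$ along (3.2). The function $a_i$ does not enter (3.2), and $\xi_i=c_i-\beta_i$. Hence the derivative of $\Phi$ in $a_i$ is onto, and by the lemma $\Phi$ has no zeros for generic $a$.

## 4. AN ACCUMULATION POINT

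Let $a$ be of finite type. Consider a regular extremal and a time in $[t_0,t_1)$, which we take to be $0$. We shall show that there is a mode on some interval $[0,\delta]$.

Let $E$ consist of the constraints that are active throughout some such interval. Call $i\notin E$ *free* if $\pi_i$ is constant on some such interval. For $i\in I_R$ this constant must be zero. Let $J$ be the set of remaining indices, and suppose that $J$ is not empty.

By continuity, $I^-(0)\subset E$, and constraints inactive at $0$ are free. Thus every $i\in J$ is active at $0$, and $\pi_i(0)=0$ for $i\in J\cap I_R$. Moreover $\xi_i(0)=0$ for $i\in J\cap I_\theta$, since otherwise $y_i>0$ for small $t>0$ and $i$ would be free.

Until a contradiction is reached, $\xi$ and $\pi$ denote vectors with components in $J$ only, and $t\ge 0$ is small. Let $\zeta$ denote the other coordinates of $z$ in an $E$-chart. Then

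$$(4.1)\qquad \zeta'=\tilde X(\zeta,\pi),\qquad\xi=\Xi(\zeta,\pi),$$

with smooth right sides. By (c), the value $A$ of $-\Xi_\pi$ at time $0$ is symmetric and positive definite. Put $\rho=\pi-\pi(0)$.

**Lipschitz continuity.** We first recover, in this setting, the Lipschitz property found by Hager [6]. For an interval $\Delta$, with a bar denoting the mean over $\Delta$, we have

$$(4.2)\qquad \int_\Delta(\rho_i-\bar\rho_i)\xi_i\,dt=\frac1{2|\Delta|}\iint_{\Delta^2}(\rho_i(t)-\rho_i(\tilde t))(\xi_i(t)-\xi_i(\tilde t))\,dt\,d\tilde t\ \ge0 .$$

For $i\in I_R$, the second integrand is nonnegative by (2.3). For $i\in I_\theta$, integration by parts turns the first integral into the boundary term $[(\rho_i-\bar\rho_i)y_i]$. This is nonnegative because $\rho_i$ is nondecreasing and $y_i\ge0$.

On the other hand, (4.1) and continuity give constants $\gamma,C>0$ with

$$(\rho(t)-\rho(\tilde t))\cdot(\xi(t)-\xi(\tilde t))\le-\gamma|\rho(t)-\rho(\tilde t)|^2+C|t-\tilde t|^2 .$$

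Hence $\int_\Delta|\rho-\bar\rho|^2\le C|\Delta|^3$. The means over $\Delta$ and over either half of $\Delta$ therefore differ by at most $C|\Delta|$. Repeated halving, as in Campanato's criterion, gives $|\rho-\bar\rho|\le C|\Delta|$ on $\Delta$. Thus $\rho$ and $\xi$ are Lipschitz.

Where $\xi_i\ne0$ and $t>0$, the function $\rho_i$ is locally constant. Where $\xi_i=0$, we have $\xi_i'=0$ almost everywhere. Consequently

$$(4.3)\qquad \rho_i'\xi_i=\rho_i'\xi_i'=0\quad\text{a.e.}$$

**The leading term.** Let $\zeta^0$ solve the first equation of (4.1) with $\pi$ held at $\pi(0)$ and $\zeta^0(0)=\zeta(0)$. This gives a solution of (3.2). By finite type, $g(t)=\Xi(\zeta^0(t),\pi(0))$ satisfies

$$g'(t)=kbt^{k-1}+O(t^k)$$

for some integer $k\ge1$ and vector $b\ne0$.

Put $M(t)=\max_{[0,t]}|\rho|$. Gronwall's inequality gives $|\zeta-\zeta^0|\le CtM$. Differentiating (4.1), we get

$$\xi'=g'-A\rho'+O(t|\rho'|+M).$$

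Multiplication by $\rho'$ and (4.3) give $|\rho'|\le C(t^{k-1}+M)$. Then $M\le Ct^k+CtM$, so that $M=O(t^k)$. Therefore

$$(4.4)\qquad |\rho'|+|\xi'|=O(t^{k-1}),\qquad \xi'+A\rho'=kbt^{k-1}+O(t^k).$$

**A monotonicity formula.** Let a dot denote differentiation in $s=\log t$, and put

$$r=\rho/t^k,\qquad v=\xi/t^k,\qquad w_i=y_i/t^{k+1}\quad(i\in J\cap I_\theta).$$

These functions are bounded and Lipschitz in $s$, and $v+Ar=b+O(e^s)$. The sum $B=\sum_{J\cap I_\theta}w_ir_i$ has nonnegative terms.

By (4.3) and (2.2),

$$v\cdot\dot r=-k\,v\cdot r,\qquad w_i\dot r_i=-kw_ir_i,\qquad \dot w_i=v_i-(k+1)w_i .$$

Since $v_ir_i=0$ for $i\in I_R$, it follows that $\dot B=v\cdot r-(2k+1)B$. Hence

$$(4.5)\qquad \frac d{ds}\Big(b\cdot r-\tfrac12 r\cdot Ar+kB\Big)=-k(2k+1)B+O(e^s).$$

The expression in parentheses is bounded, so $B$ is integrable near $s=-\infty$. Being Lipschitz, $B$ tends to zero as $s\to-\infty$.

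It follows that $v_ir_i\to0$ for $i\in J\cap I_\theta$. Otherwise there would be intervals of fixed length, receding to $-\infty$, on which $r_i$ and $|v_i|$ stay away from zero. On them $w_i\to0$ uniformly, which is incompatible with $\dot w_i=v_i-(k+1)w_i$.

Every limit point of $(r,v)$ thus solves $v+Ar=b$ and $v_ir_i=0$ for all $i$. These equations have finitely many solutions, since the principal minors of $A$ are nonzero. The limit set is connected, so $(r,v)$ converges to one solution $(r^*,v^*)$.

If $v_i^*\ne0$, then $\xi_i\ne0$ for small $t>0$, and $i$ is free by (4.3). Hence $v^*=0$, $w\to0$, and $r^*=A^{-1}b\neq0$. If $r_i^*\ne0$ for some $i\in I_R$, then $i\in E$ by (2.3). Thus

$$P=\{i\in J:r_i^*\ne0\}$$

is a nonempty subset of $I_\theta$, and $r_i^*>0$ on $P$.

**The constraints in $P$ remain active.** Fix a small $T>0$ and write $t=T(1+\eta)$ with $|\eta|\le\frac12$. Put

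$$\hat\xi=\xi/T^k,\qquad\hat y_i=y_i/T^{k+1},\qquad \sigma=\rho/T^k-r^*(1+\eta)^k,\qquad Y=\sum_{i\in P}\hat y_i .$$

Primes now refer to $\eta$, and all constants are independent of $T$. By (4.4),

$$|\sigma'|\le C,\qquad|\hat\xi'+A\sigma'|\le CT .$$

Both $\sigma$ and $Y$ tend uniformly to zero as $T\to0$. For $i\in P$, (2.2) gives $-\hat y_i\sigma_i'\ge\gamma\hat y_i$ with some $\gamma>0$.

For $0<h\le\frac12$, let $\bar\sigma$ be the mean over $[-h,h]$, and define

$$Q(h)=\int_{-h}^h\big(|\sigma-\bar\sigma|^2+Y\big)\,d\eta,\qquad D(h)=\max_{[-h,h]}|\sigma-\bar\sigma| .$$

The function $Q$ is nondecreasing, because the mean minimizes the square deviation. Since $\sigma$ is Lipschitz, $|\sigma-\bar\sigma|\ge D/2$ on an interval of length at least $D/C$. Thus $D^3\le CQ$.

Use (4.2) for $i\notin P$ and integrate by parts for $i\in P$. This gives

$$\int_{-h}^h(\sigma-\bar\sigma)\cdot\hat\xi\ \ge\ \gamma\int_{-h}^hY-D(h)\big(Y(h)+Y(-h)\big).$$

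The oscillation of $\hat\xi+A\sigma$ on $[-h,h]$ is at most $CTh$. After decreasing $\gamma$, the same integral is therefore at most $-\gamma\int|\sigma-\bar\sigma|^2+CT^2h^3$. Hence

$$Q(h)\le C\,Q(h)^{1/3}\big(Y(h)+Y(-h)\big)+CT^2h^3 .$$

Apply this at a radius $h_1\in[h/2,h]$ for which $Y(h_1)+Y(-h_1)\le2Q(h)/h$. For $q(h)=Q(h)/h^3$ we obtain

$$(4.6)\qquad q(h/2)\le C_1\big(q(h)^{4/3}+T^2\big).$$

Choose $q_0>0$ with $C_1q_0^{1/3}\le\frac12$. For all small $T$ we have $q(\frac12)\le q_0$ and $C_1T^2\le q_0/2$. By (4.6), $q(2^{-j})\le q_0$ for every $j\ge1$, and so $Y(0)=0$.

Thus $y_i(T)=0$ for $i\in P$ and all small $T$. This means $P\subset E$, a contradiction.

Therefore $J$ is empty and $E$ is a mode on some $[0,\delta]$. Reversal of time gives the same conclusion to the left of each time. By compactness, $[t_0,t_1]$ is a finite union of closed intervals, each with a mode $E$. On such an interval, finite type shows that $\xi_i$ has finitely many zeros for $i\notin E$. By Rolle's theorem so has $y_i$. We have proved the following.

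**Theorem 1.** *Generic bounds are of finite type. For bounds of finite type, every regular extremal has finitely many junction times. It is $C^\infty$ on each of the closed intervals into which they divide $[t_0,t_1]$.*

**Remark 1.** Some restriction on the bounds is necessary. Take $x'=u$, $f=u^2$, and the constraint $x\ge-e^{-1/t^2}\sin^2(1/t)$ on $[-1,1]$. Then $x=0$ is a regular extremal with infinitely many junction times.

## 5. A JUNCTION POINT

Consider a regular extremal for bounds of finite type, and a time $\tau\in(t_0,t_1)$. One-sided derivatives exist at $\tau$ by Theorem 1.

- A constraint $i\in I_\theta$ is *strict* at $\tau$ if $y_i(\tau)>0$, or if $\pi_i'(\tau-)$ and $\pi_i'(\tau+)$ are both positive.
- A constraint $i\in I_R$ is *strict* if $\xi_i(\tau)>0$ or $\pi_i(\tau)<0$.
- A constraint of either kind *switches cleanly* if its one-sided derivative $\pi_i'$ is nonzero on one side of $\tau$ and its one-sided derivative $\xi_i'$ is nonzero on the other.

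In a clean switch the constraint is active on the first side. On the second side, $y_i$ grows exactly quadratically if $i\in I_\theta$, and $\xi_i$ grows exactly linearly if $i\in I_R$.

The time $\tau$ is *ordinary* if all constraints are strict. It is a *simple junction* if one constraint switches cleanly and the others are strict. Every other time in $(t_0,t_1)$ is *exceptional*.

Suppose that $e$ exceptional times are given. Let $\tau_1<\dots<\tau_N$ consist of these and all junction times. Let $E_0,\dots,E_N$ be the active sets on the open intervals into which they divide $(t_0,t_1)$, and put $S_k=E_k\cap I_\theta$. Each $E_k$ is a mode.

**The equations at $\tau_k$.** Continuity gives the following equations for the incoming segment:

$$(5.1)\qquad\begin{cases}y_i=\xi_i=0,& i\in(E_k\setminus E_{k-1})\cap I_\theta,\\ \xi_i=0,& i\in(E_k\setminus E_{k-1})\cap I_R,\\ \pi_i=0,& i\in(E_{k-1}\setminus E_k)\cap I_R.\end{cases}$$

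Their number is $d_k+|S_k|-|S_{k-1}|$, where $d_k$ is the number of indices in which $E_k$ and $E_{k-1}$ differ. If $\tau_k$ is exceptional and $d_k\le1$, we adjoin further equations.

Suppose that $d_k=0$. Then $\tau_k$ is exceptional, and some constraint $i$ is not strict. The extremal is smooth across $\tau_k$. One of the nonnegative functions $y_i,\ \xi_i,\ \pi_i',\ -\pi_i$ vanishes there, and so does its derivative. We adjoin the appropriate pair:

| | $i\in I_\theta$ | $i\in I_R$ |
|---|---|---|
| $i\notin E_k$ | $y_i=\xi_i=0$ | $\xi_i=\xi_i'=0$ |
| $i\in E_k$ | $\pi_i'=\pi_i''=0$ | $\pi_i=\pi_i'=0$ |

Suppose next that $d_k=1$, that $j$ is the index which changes, and that $\tau_k$ is exceptional. If $j$ does not switch cleanly, then $\pi_j'=0$ on its active side or $\xi_j'=0$ on its inactive side, and we adjoin one such equation. Otherwise some $i\ne j$ is not strict, and we adjoin the first equation of its entry in the table. For $\pi_i'=0$ we use a side on which this holds.

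In all cases the number of equations at $\tau_k$ is at least

$$(5.2)\qquad 1+|S_k|-|S_{k-1}|,\quad\text{plus one if $\tau_k$ is exceptional}.$$

**The shooting map.** Choose a rational $\alpha\in(t_0,\tau_1)$. By the operations of Sec. 2, we may assume that $\lambda_0\in\{0,1\}$ and that $\pi_i(\alpha)=0$ for $i\notin E_0$. Take as unknowns

$$\omega=(x(\alpha),\lambda(\alpha),\tau_1,\dots,\tau_N)\in\mathbb R^{2n+N}.$$

Mark finitely many further rational times, different from the $\tau_k$, so that between consecutive marked times the extremal lies in one chart.

For general $(\omega,a)$, integrate (3.2) through these charts in turn. At each change of chart, carry over $t,x,\lambda_0,\lambda$ and those $\pi_i$ that are coordinates of the next chart. Define $\Phi(\omega,a)$ in blocks. Block $0$ consists of the $y_i(\alpha)$ with $i\in S_0$. Block $k$ consists of the quantities required to vanish at $\tau_k$.

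The map $\Phi$ is smooth on the open set where this construction is possible, and our extremal gives a zero of it. It is specified by $\lambda_0$ and a finite list of charts, rational times, and equations. So only countably many maps $\Phi$ arise from all bounds and all extremals.

**Independence of the equations.** We claim that the derivative of $\Phi$ in $(\omega,a)$ is onto at our extremal. Block $0$ can be varied at will by adding constants to the $a_i$. It remains to show that block $k\geq 1$ can be varied at will, to first order, without changing the earlier blocks. Let $L$ be the space of variations of block $k$ obtainable in this way. Being finite-dimensional, $L$ is closed.

Write $\tau=\tau_k$. Block $k$ is a smooth function of the incoming $z(\tau)$ and of the four groups of variables

$$(5.3)\qquad (a_i(\tau))_{i\in I_\theta\setminus E_{k-1}},\qquad\beta(\tau),\qquad\beta'(\tau),\qquad\beta''(\tau).$$

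Let $\chi$ be smooth, supported in $[-1,1]$, and equal to $1$ near $0$. Let $h>0$ be small.

For $i\in I_\theta\setminus E_{k-1}$, the variation $\delta a_i=\chi((t-\tau)/h)$ leaves the incoming solution of (3.2) unchanged. It alters only $a_i(\tau)$ in (5.3).

For $p=0,1,2$ and any vector $V$, take

$$\delta\beta=V\,\frac{(t-\tau)^p}{p!}\,\chi\Big(\frac{t-\tau}h\Big).$$

For $i\in I_\theta$, let $\delta a_i$ be the primitive of $\delta\beta_i$ that vanishes for $t<\tau-h$. Earlier blocks are unchanged. These primitives are $O(h)$, and the variational equation of (3.2) gives $\delta z(\tau)=O(h)$. Of the last three groups in (5.3), only $\beta^{(p)}(\tau)$ changes, and it changes by $V$.

Letting $h\to0$, we see that $L$ contains all partial derivatives of block $k$ with respect to (5.3), taken at fixed $z(\tau)$.

Now arrange the equations of the block in four classes, matched with the groups in (5.3).

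1. The equations $y_i=0$. These have $i\notin E_{k-1}$, and $\partial y_i/\partial a_i=-1$.
2. The equations $\xi_i=0$ with $i\notin E_{k-1}$, and $\pi_i=0$ with $i$ in a set $J\subset E_{k-1}\setminus I^-(\tau)$. By (b), $\beta_J$ varies $\pi_J$ at will. Each $\beta_i$ with $i\notin E_{k-1}$ then adjusts $\xi_i$ alone within this class.
3. At most one equation $\xi_i'=0$ or $\pi_i'=0$, on either side of $\tau$. In the first case $i$ is outside the mode on that side, and the derivative with respect to $\beta_i'$ is $-1$. In the second case $i$ is in that mode but not in $I^-(\tau)$, and the derivative is $\partial\pi_i/\partial\beta_i\neq0$ by (b).
4. At most one equation $\pi_i''=0$, with $i\in S_{k-1}$. Its derivative with respect to $\beta_i''$ is again $\partial\pi_i/\partial\beta_i\ne0$.

No class depends on a later group of variables. The matrix of partial derivatives is therefore block triangular and onto, which proves the claim.

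Remove the negligible sets that the lemma assigns to the countably many maps $\Phi$. For the remaining $a$, there can be no more equations than unknowns. By (5.2), the number of equations is at least

$$|S_0|+N+(|S_N|-|S_0|)+e\ \ge\ N+e .$$

Hence $e\le2n$, and we obtain the next theorem.

**Theorem 2.** *Let $f,G,R,\theta$ be $C^\infty$. For generic bounds, every regular extremal has finitely many junction times and at most $2n$ exceptional times. This holds whatever its end points, the length of its interval, and the number of constraints.*

**Remark 2.** The number $2n$ is attained for an open set of bounds. Take $x'=u\in\mathbb R^n$ and $f=|u|^2/2$ on $[0,2n+1]$, with the single constraint

$$w(t)\cdot x+\prod_{k=1}^{2n}(t-k)^2\ge a(t).$$

Here $w$ is smooth and nowhere zero, and $w(2j-1)=w(2j)$ is the $j$-th unit vector. Every admissible line $x=p+tv$ is optimal between its end points. It is a regular extremal with $\lambda_0=1$, $\lambda=-v$, $\pi=0$.

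For $(p,v)$ small and $a$ small in $C^2$, the function $y$ has one nondegenerate minimum near each $k$ and is positive away from these points. At $(p,v,a)=0$, the differentials of the $2n$ minimum values in $(p,v)$ are $w(k)\cdot(\delta p+k\,\delta v)$, which are independent. By the implicit function theorem, for every small $a$ some line makes all $2n$ values zero. Each point of contact is exceptional.

## 6. CONCLUSION

We now impose the end conditions of Problem I, with $t_0$ and $\mathcal T$ fixed. Consider a regular extremal that ends on $\mathcal T$ and satisfies (2.4). Suppose that $(1,G)$ is not tangent to $\mathcal T$ at the end point. This is automatic when the final time is prescribed.

We repeat the construction of Sec. 5 with time reversed, integrating from $t_1$ back to $t_0$. Thus $E_0$ is now the mode of the last segment. Scale so that $\lambda_0\in\{0,1\}$. Let $S^*$ consist of the $i\in I_\theta\setminus E_0$ with $y_i(t_1)=0$. By (2.3) and (2.4), $\pi_i(t_1)=0$ for $i\notin E_0\cup S^*$.

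Besides the $\tau_k$, the unknowns are the $\pi_i(t_1)$ with $i\in S^*$, a point $(t_1,x_1)\in\mathcal T$, and a covector $(\ell,\lambda(t_1))$ normal to $\mathcal T$ there. The point and covector range over a manifold of dimension $n+1$, which we cover by countably many coordinate patches. Block $0$ becomes

$$(6.1)\qquad y_i(t_1)=0\quad(i\in S_0\cup S^*),\qquad \ell+H=0 .$$

Constants added to the $a_i$ vary the $y_i(t_1)$ at will. A variation of the normal covector leaves them unchanged. Since $H_u=0$ and $\xi_{E_0}=0$, it changes $\ell+H$ by $\delta\ell+\delta\lambda\,G$, which can be made nonzero by nontangency. The derivative of block $0$ is therefore onto. The other blocks are treated as before.

The unknowns other than the $\tau_k$ outnumber the equations (6.1) by $n-|S_0|$. By (5.2) and the lemma, for generic $a$ the extremal thus corresponds to a point of a manifold $Z_a$ with

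$$(6.2)\qquad \dim Z_a\le n-e .$$

In particular $e\le n$.

Let $\mathcal N_a\subset\mathbb R^n$ be the union, over the countably many maps $\Phi$, of the critical values of $\omega\mapsto x(t_0)$ on $Z_a$. By Sard's theorem $\mathcal N_a$ is a null set. If $x_0\notin\mathcal N_a$, then (6.2) forces $\dim Z_a=n$ and $e=0$. The shooting system

$$(6.3)\qquad \Phi(\omega,a)=0,\qquad x(t_0)=x_0$$

is then square, with nonsingular Jacobian.

In this case $\lambda_0\ne0$. For if $\lambda_0=0$, scaling the multipliers gives a curve of solutions of (6.3). Its tangent must vanish, so $\lambda(t_1)=0$ and $\pi_i(t_1)=0$ for $i\notin E_0$. Then $H_u=0$ and (R1) give $\pi(t_1)=0$. Hence $H_{uu}=0$ and $I^-(t_1)$ is empty, contrary to (R2).

It remains to pass from optimal controls to regular extremals. Suppose that $u$ is continuous on a closed interval and that (R1) holds there. Near any time, the multipliers of the constraints inactive at that time are constant. The equation $H_u=0$ expresses the others almost everywhere as continuous functions. So $\pi$ may be taken continuous, with one-sided limits as its values at the ends. In particular its monotone components have no interior jumps.

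In one common case, continuity of $u$ need not be assumed. Suppose that the data are defined for all $u\in\mathbb R^m$ and that

$$(6.4)\qquad G\text{ is affine in }u,\qquad\text{each }R_i\text{ is concave in }u,\qquad f_{uu}>0,\qquad\lambda_0>0 .$$

Then $H_{uu}>0$, which gives (R2), and $u(t)$ minimizes $H$ with quadratic growth on bounded sets. Compare $u(t)$ and $u(\tilde t)$ at both times and add the two inequalities. The terms with $i\in I_R$ have a favorable sign by (2.3). Thus, for $t,\tilde t$ in a set of full measure,

$$\gamma|u(t)-u(\tilde t)|^2\le-\sum_{i\in I_\theta}(\pi_i(t)-\pi_i(\tilde t))(\xi_i(t)-\xi_i(\tilde t))+C|t-\tilde t| .$$

Since these $\pi_i$ are monotone, $u$ has one-sided limits along this set. If $\pi_i$ jumps at an interior time $\tau$, then $y_i(\tau)=0$ and so $\xi_i(\tau-)\le0\le\xi_i(\tau+)$. The inequality now gives $u(\tau-)=u(\tau+)$ at every interior time. Hence $u$ agrees almost everywhere with a continuous function.

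Our results for Problem I are collected in the following theorem.

**Theorem 3.** *Let $f,G,R,\theta$ and $\mathcal T$ be $C^\infty$, and fix $t_0$. For generic bounds $a$ there is a null set $\mathcal N_a\subset\mathbb R^n$ with the following property. Let $u^*$ be a piecewise continuous optimal control for Problem I, with multipliers satisfying (2.1)–(2.4). Suppose that (R1) and (R2) hold on each interval of continuity of $u^*$, including the one-sided limits at its ends.*

*(i) There are finitely many junction times. On each interval of continuity, the multipliers are continuous, the control and multipliers are $C^\infty$ between junction times, and at most $2n$ times are exceptional.*

*(ii) If $u^*$ is continuous and the trajectory is not tangent to $\mathcal T$ at its end point, at most $n$ times are exceptional.*

*(iii) If, in addition to the assumptions of (ii), $x_0\notin\mathcal N_a$, then every junction is simple and every other time in $(t_0,t_1)$ is ordinary. Moreover $\lambda_0>0$, and the shooting system (6.3) is square and nonsingular at the solution.*

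*Under (6.4), the continuity of a bounded measurable optimal control and condition (R2) are automatic.*

**Remark 3.** In case (iii), the conclusions of Theorem 2 of [1] sharpen in three ways. The degenerate alternative with $\lambda_0=0$ does not occur. There is no junction point between two interior segments. Gamkrelidze's inequality $d\nu/dt\ge0$ becomes strict along boundary segments at all times in $(t_0,t_1)$, including entry and exit.

We do not assert that (R1) or (R2) is itself generic. The theorem does not describe the discontinuities of $u^*$, and it does not cover state constraints of higher order.
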